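# Lower Bounds on Compounding Error in Imitation Learning for Barrier Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning guarantees for barrier Model Predictive Control (MPC) depend on two properties of the expert: its smoothness, and its incremental gain, which measures how much the closed loop amplifies small input errors. Pfrommer et al. bound the smoothness directly. For the gain, they assume input-to-state stability and deduce a bound exponential in the trajectory length. We show that no polynomial bound follows from these hypotheses.

Our main example is the double integrator from their experiments, with the input constraint kept and the state bounds removed. For every fixed horizon $T\ge2$ and barrier weight, barrier MPC is globally smooth and globally stabilizing. From initial states of norm at most $b$, it is input-to-state stable for disturbances of size $O(1/b)$, with constants polynomial in $b$. Yet its worst-case incremental gain is $b^{\Theta(b)}$. At their horizon $T=10$, the gain is $b^{(2/25+o(1))b}$ for every fixed barrier weight. In a second, engineered example, exact MPC has constant gain, while barrier MPC has gain exponential in the trajectory length on an open set of initial states.

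## 1 Introduction

A policy learned from demonstrations differs slightly from the expert, and in closed loop these differences can compound. Taylor series imitation learning [2] controls this effect when the expert is smooth and incrementally stable. Pfrommer et al. [1] apply that framework to constrained linear MPC. They smooth the expert with a log-barrier of weight $\eta$, as in [3], and bound its Hessian. They conclude that $N$ demonstrations give trajectory error $O(\gamma/N)$, where $\gamma$ is the incremental gain, once $N$ exceeds a threshold quadratic in $\gamma$.

Their estimate of $\gamma$ is indirect. They assume input-to-state stability (ISS), and [1, Lemma 4.10] turns this into a gain of $e^{O(K)}$ over $K$ steps. Any Lipschitz closed loop obeys a bound of that order, so the guarantee rules out compounding only if the estimate can be much improved. This looks plausible, since the plant is linear and the optimization problem is convex. We show that in general it cannot be.

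The closest lower bound we know is due to Simchowitz, Pfrommer, and Jadbabaie [4]. There the expert is incrementally stable, and errors compound because the demonstrations leave the dynamics and the expert undetermined away from the data. In our examples the plant is known and linear, and the learned policy is close to the expert everywhere. Incremental gains of saturated linear feedback were studied in continuous time by Chitour, Liu, and Sontag [5]. Yang, Stoorvogel, and Saberi [6] studied global stability of the discrete-time double integrator under such feedback. Löfberg [7] recently showed that global stability of linear MPC is undecidable in general. We know of no earlier superpolynomial lower bound on the incremental gain of a stabilizing barrier MPC.

**Our Contributions.** We first study the input-constrained double integrator of [1, Section 5], for all horizons $T\ge2$ and all positive input and barrier weights. Theorem 3.4 verifies smoothness and stability, without a terminal constraint or a special terminal cost. Let $\gamma(b)$ be the worst-case incremental gain over initial states of norm at most $b$.

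Our main result, Theorem 4.3, is an explicit lower bound on $\gamma(b)$. For example, if the input weight is at most $1$, $\eta\le1/T$, and $b/T$ exceeds an absolute constant, then
$$\gamma(b)\ \ge\ \Big(\frac b{3T}\Big)^{b/(50T)}.$$
In this regime a polynomial gain requires $T=\Omega(b\log\log b/\log b)$, which is nearly the time needed to brake from speed $b$. The theorem also gives a policy that is superexponentially close to the expert in $C^2$, yet leaves the expert's trajectory by $b/5$ from a suitable initial state. These conclusions persist under a state box of radius at least $20b^2$ (Corollary 4.6).

For fixed parameters, Theorem 4.5 gives a matching upper bound. It determines $\lim \log\gamma(b)/(b\log b)$ for every horizon other than $2,4,5,13$. The limit does not depend on $\eta$, so no fixed amount of smoothing changes the leading growth rate.

Finally, Theorem 5.2 shows that the barrier can itself cause compounding. For each $\eta$ we construct horizon-one problems in which exact MPC has constant gain. Barrier MPC is smooth and ISS on these problems, but has gain $e^{\Omega(K)}$ from every state in a fixed open set. Thus the exponential in [1, Lemma 4.10] is optimal up to its base.

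The main proof builds a horseshoe from alternating flights and velocity kicks. This mechanism is familiar from Holmes's analysis of the bouncing ball [8]. Here the sampling clock plays the role of the vibrating table.

## 2 Problem Setup and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms. The norm $\|h\|_{C^2}$ is the supremum of the norms of $h$ and its first two derivatives. A policy is $(L_0,L_1)$-smooth if it is $L_0$-Lipschitz and its Jacobian is $L_1$-Lipschitz.

### 2.1 Barrier MPC for the Double Integrator

Except in Section 5, the state is $x=(p,v)$ and the plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad |u_t|\le1 .$$

**Problem 2.1 (Barrier MPC).** Fix an integer $T\ge2$ and weights $\rho,\eta>0$. Let $\phi(u)=-\log(1-u^2)$ and $\psi(u)=\frac\rho2u^2+\eta\phi(u)$. Given $x_0=x$, minimize
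$$\frac12\sum_{t=1}^T\|x_t\|^2+\sum_{t=0}^{T-1}\psi(u_t)\;=\;\frac12u^\top Hu+u^\top Fx+\frac12x^\top Yx+\eta\sum_{t=0}^{T-1}\phi(u_t). \tag{2.1}$$
The right side defines $H,F,Y$. Let $\pi(x)$ be the first entry of the minimizer, and let $f(x)=Ax+B\pi(x)$.

This is [1, Problem 4.2] with input constraints only. Its recentering term vanishes by symmetry. The experiments of [1] use $T=10$ and $\rho=0.01$, together with a state box. Two derived parameters appear throughout:
$$\ell=T+\rho+\eta T^2+\eta^2,\qquad \tau=\frac{2(T+1)}3+\frac2{T-1}\ \ge\ \frac{11}3 .$$

### 2.2 The Imitation Learning Guarantee

**Definition 2.2 (Incremental gain; cf. [1, Definition 3.2]).** Let $x_{t+1}=f(x_t)$ and $\tilde x_{t+1}=f(\tilde x_t)+Bd_t$, with $\tilde x_0=x_0$. The closed loop is $(\kappa,\gamma)$-incrementally stable on a set of initial states if, whenever $x_0$ lies in that set and all $\|d_t\|<\kappa$,
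$$\|\tilde x_t-x_t\|\le\gamma\max_{j<t}\|d_j\|\qquad\text{for all }t.$$
The incremental gain is the infimum of those $\gamma$ for which some $\kappa>0$ works. The gain over $K$ steps restricts attention to $t\le K$. We write $\gamma(b)$ for the gain on $\{\|x_0\|\le b\}$.

We recall the guarantee under study. Our proofs do not use it.

**Fact 2.3 ([2]; [1, Fact 3.6]).** Let $\pi,\hat\pi$ be $(L_0,L_1)$-smooth, and let the expert be $(\kappa,\gamma)$-incrementally stable. Suppose that along the expert's trajectory,
$$\|\hat\pi-\pi\|\le\epsilon_0/N,\qquad\|\nabla\hat\pi-\nabla\pi\|\le\epsilon_1/N. \tag{2.2}$$
If $N\ge16\max\{\gamma^2L_1\epsilon_0,\ \gamma\epsilon_0,\ \gamma\epsilon_0/\kappa,\ \gamma\epsilon_1\}$, then the two closed-loop trajectories stay within $8\gamma\epsilon_0/N$.

The learner enters the analysis of [1] only through (2.2) and smoothness. Our lower bounds on $N$ apply to every guarantee of this kind.

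## 3 Verifying the Hypotheses: Smoothness and Stability

### 3.1 First-Derivative Bounds

The Hessians of the cost-to-go obey a Riccati recursion with state-dependent input weights. For the double integrator, this recursion preserves several inequalities regardless of those weights.

**Lemma 3.1.** The policy $\pi$ is odd and $C^\infty$. Moreover, $\nabla\pi(x)=-k(x)\,(1,\beta(x))$, where, with $u=\pi(x)$,
$$2\le\beta\le2T,\qquad k\beta\le2,\qquad \frac1{\psi''(u)+2T}\le k\le\frac{T^2}{\psi''(u)}.$$

*Proof.* Set $V_0(x)=\frac12\|x\|^2$ and
$$V_n(x)=\tfrac12\|x\|^2+\min_u\{\psi(u)+V_{n-1}(Ax+Bu)\}.$$
Each minimizer is unique and interior. So $V_n$ is even and, by the implicit function theorem, smooth. Let $P=\nabla^2V_n(x)$, and let $P'$ be the Hessian of $V_{n-1}$ at the optimal successor. Then
$$P=I+A^\top\tilde PA\succeq I,\qquad \tilde P=P'-\frac{P'BB^\top P'}{\psi''(u)+P'_{22}}\succeq0 .$$
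The entries $\tilde P_{12},\tilde P_{22}$ equal $P'_{12},P'_{22}$ times a common factor in $(0,1)$. Also $1\le\tilde P_{11}\le P'_{11}$, because a Schur complement of $P'\succeq I$ is at least $1$. Multiplying out,
$$P_{11}=1+\tilde P_{11},\qquad P_{12}=\tilde P_{11}+\tilde P_{12},\qquad P_{22}=1+\tilde P_{11}+2\tilde P_{12}+\tilde P_{22}.$$
Induction gives, for $n\ge1$,
$$P_{11}\le n+1,\qquad1\le P_{12}\le\tfrac12n(n+1),\qquad P_{12}\le P_{22}\le(2n+1)P_{12}. \tag{3.1}$$
For the last inequality, the case $n=1$ has $P_{12}=1$ and $P_{22}\le3$. The inductive step is $P_{22}\le2\tilde P_{11}+(2n+1)\tilde P_{12}$.

Write $V=V_{T-1}$. The policy is determined by
$$\psi'(\pi(x))+\partial_vV(f(x))=0. \tag{3.2}$$
Differentiating gives $k=P_{12}/(\psi''+P_{22})$ and $\beta=1+P_{22}/P_{12}$, with $P=\nabla^2V(f(x))$. The claims follow from (3.1). ∎

It follows that the input is nearly saturated outside a strip around a switching curve.

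**Lemma 3.2.** There is a smooth odd function $\zeta$, with $2\le\zeta'\le2T$, such that $s(x):=p+\zeta(v)$ has the following properties.

(i) $\pi(x)$ has the sign of $-s(x)$, and $|s(f(x))-s(x)-v|\le2T$.

(ii) If $|s(x)|\ge4\ell$, then $1-|\pi(x)|\le2\eta/|s(x)|$ and $k(x)\le4\ell/s(x)^2$.

(iii) The function $\zeta(v)-\tau v$ is bounded.

*Proof.* Let $h(u)=\psi'(u)+2Tu$. Lemma 3.1 gives $\partial_p\,h(\pi(p,v))\le-1$. Hence $\pi(\cdot,v)$ has a unique zero $-\zeta(v)$, and $|h(\pi(x))|\ge|s(x)|$. Implicit differentiation gives $\zeta'=\beta$ on the zero curve. This proves (i).

For (ii), put $u=|\pi(x)|$. Then $\eta\phi'(u)\ge|s|-2T-\rho\ge|s|/2$. The first bound follows from $\phi'(u)\le1/(1-u)$. Since $\phi''\ge(\phi')^2$, we also have $\psi''(u)\ge s^2/(4\eta)$. Thus $k\le4\eta T^2/s^2\le 4\ell/s^2$.

For (iii), optimality in (2.1) gives $(Hu+Fx)_0=0$ on the zero curve. The vector $Hu$ is bounded, and
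$$(Fx)_0=\sum_{t=1}^T\big[(t-1)(p+tv)+v\big]=\tfrac12T(T-1)(p+\tau v).\qquad∎$$

### 3.2 Global Stability

The same inequalities yield a Lyapunov function of Lur'e–Postnikov type.

**Lemma 3.3.** There is an even, strictly convex function $\Phi$, with $\Phi(0)=0$ and $|\Phi'|<1$, such that $W(p,v)=\frac12v^2+\Phi(p+v)$ satisfies
$$W(f(x))\le W(x)-\tfrac12\pi(x)^2 .$$

*Proof.* Let $g(q,v)=(\psi')^{-1}\big((\partial_vV)(q-v,v)\big)$. Its partial derivatives are positive multiples of $P_{12}$ and $P_{22}-P_{12}$. By (3.1), it is strictly increasing in $q$ and nondecreasing in $v$. Set $\Phi(q)=\int_0^qg(y,0)\,dy$.

Write $q=p+v$ and $u=\pi(x)$, and mark values at $f(x)$ with a plus. Then $q^+=q+v^+$, and (3.2) gives $u=-g(q^+,v^+)$. By convexity,
$$
\begin{aligned}
W^+-W&\le uv^+-\tfrac12u^2+g(q^+,0)v^+\\
&=-v^+\big[g(q^+,v^+)-g(q^+,0)\big]-\tfrac12u^2\ \le\ -\tfrac12u^2 .\qquad∎
\end{aligned}
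$$

**Theorem 3.4.** For every $T\ge2$ and $\rho,\eta>0$, the following hold.

(i) The policy $\pi$ is $(\sqrt5,\,8T^3/\sqrt\eta)$-smooth on $\mathbb R^2$.

(ii) The origin is globally asymptotically stable, and $Df(0)$ is Schur stable.

(iii) There are $c,C>0$, depending only on $T,\rho,\eta$, such that if $b\ge1$, $\|x_0\|\le b$, and $\|d\|_\infty\le c/b$, then the disturbed trajectory satisfies
$$\|\tilde x_t\|\le Cb\,e^{-ct/b^2}\|x_0\|+C\|d\|_\infty .$$

*Proof.* The gradient bound follows from Lemma 3.1. At $x=0$ we have $u_t=v_{t+1}-v_t$ with $v_0=0$, so $H\succeq I/4$. The quadratic part of (2.1) is jointly nonnegative, so $\|F^\top H^{-1}F\|\le\operatorname{tr}Y\le2T^3$. Lemma A.1 now gives (i).

The function $W$ is positive definite and proper. If $\pi(x)=\pi(f(x))=0$, then $s$ vanishes at both $(p,v)$ and $(p+v,v)$, which forces $x=0$. So $W$ strictly decreases over any two steps from a nonzero state, proving global asymptotic stability.

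The characteristic polynomial of $Df(0)$ is $z^2-(2-k\beta)z+1-k(\beta-1)$. It is positive at $z=\pm1$, and its constant term lies in $(-1,1)$. Its roots therefore lie in the open unit disc.

Part (iii) is proved in Appendix A. ∎

## 4 Our Approach to the Lower Bound: Repeated Crossings

Far from the origin, the state swings back and forth under nearly saturated input. Suppose a sampling instant falls in the strip where the input is unsaturated. There the feedback turns a position error into a velocity error. At speed $w$, the next swing lasts about $2w$ steps and turns this into a much larger position error. We show that this can happen at every crossing of the strip.

In Sections 4.1–4.3, constants in $O(\cdot)$ are absolute.

### 4.1 Analysis of One Swing

Call $x_0=(p_0,w)$ a *launch state* of speed $w>0$ if $w/4\le s(x_0)\le3Tw$. We compare its trajectory with the one under constant input $-1$:
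$$\bar x_t=(\bar p_t,\bar v_t)=\big(p_0+tw-\tfrac12t(t-1),\ w-t\big),\qquad\bar s_t=s(\bar x_t).$$
The bounds on $\zeta'$ give
$$\bar s_{t+1}-\bar s_t=w-t-\beta_t,\qquad \bar s_t=\bar s_0+t\big(w-\tfrac{t-1}2-\bar\beta_t\big),\qquad\beta_t,\bar\beta_t\in[2,2T]. \tag{4.1}$$
The *return time* $n$ is the first integer $t>w$ with $\bar s_t\le w/2$. Let $S_w=\operatorname{Diag}(w,1)$.

**Lemma 4.1.** There is an absolute constant $C_0$ such that every launch state of speed $w\ge C_0\ell$ has the following properties, where $x_t=f^t(x_0)$.

(i) $|n-2w|\le5T$.

(ii) For $t\le n$, each of $|p_t-\bar p_t|$, $w|v_t-\bar v_t|$, and $|s(x_t)-\bar s_t|$ is $O(\sqrt{\ell w})$. For $t<n$, we have $\pi(x_t)\le-9/10$.

(iii) $S_w^{-1}\,Df^n(x_0)\,S_w=\begin{bmatrix}1&2\\0&1\end{bmatrix}+O(\ell/w)$.

(iv) The *crossing state* $y=-x_n$ satisfies $|s(y)|\le w/2+O(\sqrt{\ell w})$. Its successor $f(y)=-x_{n+1}$ is a launch state whose speed is within $6T$ of $w$.

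*Proof.* By (4.1),
$$\bar s_t\ge t\ \text{ for }t\le2w-5T,\qquad\bar s_t<0\ \text{ for }t\ge2w+3T. \tag{4.2}$$
This proves (i). Next, we claim that
$$\bar s_t\ge\tfrac w5\min\{t+1,\ n-t\}\qquad(0\le t<n). \tag{4.3}$$
For $t\le3w/2$, this follows from $\bar s_t\ge w/4+t(w/4-2T)$. For larger $t$, each step decreases $\bar s_t$ by at least $w/2$, and $\bar s_{n-1}>w/2$.

Let $t\le n$, and suppose inductively that $s(x_j)\ge\bar s_j/2$ for all $j<t$. Lemma 3.2(ii) and (4.3) give
$$0\le\pi(x_j)+1\le\frac{20\eta}{w\min\{j+1,n-j\}}.$$
Summing once bounds the velocity error by $O(\eta\log w/w)$. Summing again bounds the position error by $O(\eta\log w)$. Since $\eta\log w\le\sqrt{\ell w}$ and $\zeta'\le2T$, we obtain the error bounds of (ii) at time $t$. For large $C_0$ they imply $|s(x_t)-\bar s_t|\le w/10$, which continues the induction when $t<n$. This proves (ii).

Lemma 3.2(ii) and (4.3) also give $\sum_{t<n}k(x_t)=O(\ell/w^2)$. At any state,
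$$S_w^{-1}\,Df\,S_w=\begin{bmatrix}1&1/w\\0&1\end{bmatrix}-k\begin{bmatrix}0&0\\w&\beta\end{bmatrix}. \tag{4.4}$$
There are $n\le3w$ factors. Their first terms have norm at most $1+1/w$, and the norms of their second terms sum to $O(\ell/w)$. So the product is $\begin{bmatrix}1&n/w\\0&1\end{bmatrix}+O(\ell/w)$, which proves (iii).

Finally, $\bar s_{n-1}>w/2\ge\bar s_n$ and $\bar s_{n-1}-\bar s_n=w+O(T)$. Together with (ii), this bounds $s(y)$. The velocity of $y$ is within $1$ of $n-w$, so that of $f(y)$ is within $5T+2\le6T$ of $w$. By Lemma 3.2(i), $s(f(y))$ is within $O(\sqrt{\ell w})$ of $[w/2,3w/2]$. This proves (iv). ∎

A *swing* consists of the $n+1$ steps from one launch state to the next. The sign change is harmless because $f$ is odd.

### 4.2 Stretching a Curve of States

Fix $\theta\in(0,1/10]$, and set
$$\Lambda=2\ell/\theta^2,\qquad I_\theta=[\tfrac12-4\theta,\ 1-\theta].$$
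If $|\pi(x)|\le1-\theta$, then $\phi''(\pi(x))\le2/\theta^2$, so Lemma 3.1 gives $k(x)\ge1/\Lambda$.

An *arc* is a $C^1$ graph $\{(a(w),w):w\in J\}$ of launch states, where $|a'|\le2\Lambda$ and $J$ is a closed interval of length between $\frac12+2\theta$ and $1$.

**Lemma 4.2.** There is $C_\theta$, depending only on $\theta$, with the following property. For any arc whose speeds are at least $C_\theta\ell$, there is a subinterval $J'\subseteq J$ on which:

(i) the return time is constant, and the crossing state satisfies $\pi(y)\in I_\theta$;

(ii) the next launch states $f(y)=(p',w')$ form an arc, and $dw'/dw\ge w/\Lambda$.

*Proof.* Let $\bar w=\max J$. Here $o(1)$ denotes quantities that tend uniformly to zero as $\bar w/\ell\to\infty$ with $\theta$ fixed. Dots denote derivatives in $w$.

Let $n$ be the last time with $\bar s_n(\bar w)\ge\theta\bar w$. By (4.2), $n=2\bar w+O(T)$. By (4.1), $\bar s_n(\bar w)\le(1+\theta+o(1))\bar w$. Throughout $J$,
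$$\frac{d\bar s_n}{dw}=a'+n+\zeta'=(2+o(1))\bar w .$$
Thus $\bar s_n$ varies by at least $(1+4\theta-o(1))\bar w$ across $J$. It therefore maps some subinterval $J''$ onto $[-\theta\bar w,\theta\bar w]$.

On $J''$ we have $\bar s_n\le w/2<\bar s_{n-1}$, and $\bar s_t$ decreases for $t\ge w$. So $n$ is the return time of every point of $J''$.

By Lemma 4.1(ii), the values of $s(x_n)$ at the two ends of $J''$ have opposite signs and magnitude at least $\theta\bar w/2$. By Lemma 3.2(ii), the function $u(w)=\pi(-x_n)$ then takes every value in $[-1+\theta,1-\theta]$.

Apply Lemma 4.1(iii) to the tangent vector $(a',1)$. With $k,\beta$ evaluated at $x_n$, this gives
$$\dot p_n=(2+o(1))w,\qquad\dot v_n=1+o(1),\qquad\dot u=k(\dot p_n+\beta\dot v_n)=(2+o(1))kw>0.$$
Let $J'=u^{-1}(I_\theta)\subseteq J''$. On this interval $kw\ge w/\Lambda\to\infty$. Since $(p',w')=(-p_n-v_n,\ -v_n+u)$,
$$\dot w'=(1+o(1))\dot u\ge w/\Lambda,\qquad\Big|\frac{dp'}{dw'}\Big|=\frac{1+o(1)}k\le2\Lambda .$$
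The range of $w'$ has length $(1+o(1))(\frac12+3\theta)$. The new points are launch states by Lemma 4.1(iv), so they form an arc. ∎

### 4.3 Main Result: Lower Bound for Barrier MPC

Iterating Lemma 4.2 gives a bound that is uniform in all parameters of the controller.

**Theorem 4.3.** There is an absolute constant $C_1$ such that the following holds for Problem 2.1. Let $b\ge C_1\ell$ and
$$\Gamma=(b/\ell)^{b/(50T)}.$$

(i) We have $\gamma(b)\ge\Gamma$. This bound already holds for the gain over $b^2/T$ steps.

(ii) There are a state $x_0$ with $\|x_0\|\le b$ and a policy $\hat\pi$ with $\|\hat\pi-\pi\|_{C^2}\le C_1/\Gamma$ such that the trajectories of $\pi$ and $\hat\pi$ from $x_0$ are at least $b/5$ apart at some time $t\le b^2/T$.

*Proof.* Take $\theta=1/10$, so that $\Lambda=200\ell$. The vertical segment
$$\mathcal A_0=\{(b,w):b-2\le w\le b-1\}$$
is an arc. Each of its points is the successor of a state of norm at most $b$. Indeed, the equation $v+\pi(b-v,v)=w$ has a solution $v\in[w-1,w+1]$, and then $f(b-v,v)=(b,w)$. Moving along $\mathcal A_0$ is the same as perturbing the input at time zero.

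Apply Lemma 4.2 successively $m=\lfloor b/(20T)\rfloor\ge b/(25T)$ times. By Lemma 4.1(iv), all launch speeds stay in $[b/2,1.3b]$. We obtain a subinterval of $\mathcal A_0$ that maps onto an arc $\mathcal A_m$. On it, the final speed satisfies
$$\frac{dw_m}{dw_0}\ge\Big(\frac b{400\ell}\Big)^m\ge\Big(\frac b\ell\Big)^{m/2}\ge\Gamma .$$
Each swing takes at most $3b$ steps. Letting the perturbation at time zero tend to zero proves (i).

For (ii), let $(b,w)$ and $(b,\hat w)$ be the preimages of the endpoints of $\mathcal A_m$. Then $|\hat w-w|\le1/\Gamma$. The endpoints of $\mathcal A_m$ differ by at least $1/2$ in velocity and at most $400\ell$ in position. After $\lfloor b/2\rfloor$ further steps, Lemma 4.1(ii) shows that their positions differ by at least $b/4-O(\sqrt{\ell b})\ge b/5$. The total time is at most $1+3bm+b/2\le b^2/T$.

Choose $x_0$ as above with $f(x_0)=(b,w)$. Fix a smooth function $\chi$, supported in the ball of radius $1/10$, with $\chi(0)=1$. Set
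$$\hat\pi(x)=\pi(x)+(\hat w-w)\chi(x-x_0).$$
This policy has the required $C^2$ error and sends $x_0$ to $\hat x_1=(b,\hat w)$.

It remains to check that the trajectory of $\pi$ from $\hat x_1$ never meets the support of the modification. For its first $\lfloor b/2\rfloor$ steps its position is at least $b$, whereas the position of $x_0$ is at most $3$. During these steps $|u_t|\ge9/10$. Also $W(\hat x_1)\le W(x_0)+(b+1)/\Gamma$. Lemma 3.3 therefore gives $W\le W(x_0)-b/6$ at all later times. On the support, $W\ge W(x_0)-(b+3)/10$. So the trajectory does not return. ∎

In particular, take $\epsilon_0=\epsilon_1=1$. The policy $\hat\pi$ satisfies (2.2) everywhere for every $N\le\Gamma/C_1$, and has almost the same smoothness constants as the expert. Any guarantee of error below $b/5$ that uses only these properties, and covers all $\|x_0\|\le b$ over $b^2/T$ steps, must therefore require $N>\Gamma/C_1$.

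If $\rho\le1$ and $\eta\le1/T$, then $\ell\le3T$. This gives the bound stated in the introduction.

### 4.4 The Exact Growth Rate

We now fix $T,\rho,\eta$ and let constants depend on them. The growth rate is governed by how slowly the speed can decrease.

Consider successive swings with crossing states $y_1,y_2,\dots$. Let $\nu_j$ be the velocity of $y_j$, and define
$$u_j=\pi(y_j),\qquad\alpha_j=s(y_j)/\nu_j,\qquad\Delta_j=(\nu_j-\alpha_j)-(\nu_{j+1}-\alpha_{j+1}).$$
We call $\Delta_j$ the *loss* at crossing $j$. Call that crossing *close* if $|s(y_j)|\le\sqrt{\nu_j}$.

**Lemma 4.4.** Uniformly as $\nu_j\to\infty$:

(i) $\Delta_j=2\tau-2-u_j-2\alpha_j+o(1)\ge2\tau-3-o(1)$;

(ii) if crossings $j-1,j,j+1$ are close, then $\Delta_j$ is within $o(1)$ of $\frac12\mathbb Z$.

*Proof.* The launch state $f(y_j)$ has speed $w=\nu_j+u_j$, and $s(f(y_j))=(1+\alpha_j+o(1))w$. Let $n$ be its return time. Lemmas 3.2(iii) and 4.1(ii) give
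$$\nu_{j+1}=n-w+o(1),\qquad-\alpha_{j+1}\nu_{j+1}=(1+\alpha_j)w+n\big(w-\tfrac{n-1}2-\tau\big)+o(w).$$
Dividing the second equation by $n=2w+O(1)$ yields
$$n=2w+2-2\tau+\alpha_j+\alpha_{j+1}+o(1).$$
Eliminating $n$ gives the equality in (i).

At a close crossing, $\alpha_j=o(1)$. At any other crossing, $u_j=-\operatorname{sgn}\alpha_j+o(1)$ and $|\alpha_j|\le\frac12+o(1)$. In both cases $u_j+2\alpha_j\le1+o(1)$, which gives the inequality.

Eliminating $w$ instead gives $2\nu_{j+1}=n+2-2\tau+\alpha_j+\alpha_{j+1}+o(1)$. Under the hypothesis of (ii), both $\nu_j$ and $\nu_{j+1}$ are therefore within $o(1)$ of $\frac12\mathbb Z-\tau$. ∎

**Theorem 4.5.** For every fixed $T\ge2$ and $\rho,\eta>0$,
$$\frac2{\lfloor4\tau\rfloor-5}\le\liminf_{b\to\infty}\frac{\log\gamma(b)}{b\log b}\le\limsup_{b\to\infty}\frac{\log\gamma(b)}{b\log b}\le\frac2{\lceil4\tau\rceil-6}.$$
The two bounds coincide unless $T\in\{2,4,5,13\}$. For $T=10$, both equal $2/25$.

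*Proof.* The bounds coincide unless $4\tau=(8T^2+16)/(3(T-1))$ is an integer. Integrality forces $T-1$ to divide $24$, and checking those cases leaves the four listed horizons.

**Lower bound.** Let $\Delta_+=(\lfloor4\tau\rfloor-5)/2$, the largest element of $\frac12\mathbb Z$ not exceeding $2\tau-\frac52$. Choose $\theta$ so small that
$$2\tau-\tfrac52+4\theta<\Delta_++\tfrac12.$$
Fix $\xi\in(0,1)$. Starting from $\mathcal A_0$, apply Lemma 4.2 for as long as all speeds on the current arc exceed $\xi b$. This process stops, by Lemma 4.4(i). Follow one trajectory to the final arc.

Every crossing has $u_j\in I_\theta$. Hence $s(y_j)=O(1)$ by Lemma 3.2(ii), and the crossing is close. Both parts of Lemma 4.4, with the choice of $\theta$, give $\Delta_j\le\Delta_++o(1)$ for $j\ge2$.

The total loss is at least $(1-\xi)b-O(1)$, so there are at least $(1-\xi-o(1))b/\Delta_+$ swings. Each multiplies the derivative by at least $\xi b/\Lambda$. Letting $b\to\infty$ and then $\xi\to0$ proves the lower bound.

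**Upper bound.** Let $\Delta_-=(\lceil4\tau\rceil-6)/2$, the least element of $\frac12\mathbb Z$ that is at least $2\tau-3$. Fix a small $\xi>0$. Choose a large threshold $w_*\ge C_0\ell$ above which Lemma 4.4 gives $\Delta_j\ge2\tau-3-\xi$ always, and $\Delta_j\ge\Delta_--\xi$ in case (ii). Define the compact set
$$\mathcal K=\{|v|\le w_*,\ |s|\le3Tw_*\}.$$
It contains every launch state of speed at most $w_*$. Take any trajectory with $\|x_0\|\le b$. By Lemma 3.3, all its speeds are at most $b+2$. We split it into three phases.

*Entry.* By symmetry, assume $s(x_0)\ge0$. While $s\ge4\ell$, the input is at most $-1/2$. So there is a first time $t=O(b)$ with $s(x_t)<4\ell$, and then $s(x_t)\ge-|v_t|-2T-1$. Lemma 3.2(i) leaves three cases.

- If $|v_t|\le w_*$, then $x_t\in\mathcal K$.
- If $v_t>w_*$, then $t=0$ and $x_1$ is a launch state.
- If $v_t<-w_*$, then $-x_t$ is a launch state when $s(x_t)\le v_t/4$, and $-x_{t+1}$ is one otherwise.

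*Swings.* The trajectory now performs swings until it reaches $\mathcal K$. Every loss exceeds $1$, so there are $O(b)$ swings, lasting $O(b^2)$ steps in total. Let $m$ be the number of close crossings.

Consider a maximal run of $r$ close crossings. All but at most two of its losses are at least $\Delta_--\xi$, and those two fall short by at most $1/2$ each. The next crossing loses more than $1$. So the run and the next crossing together lose at least $r(\Delta_--\xi)$, up to an $O(1)$ correction for the last run. The losses telescope to at most $b+O(1)$. Hence
$$m\le\frac b{\Delta_--\xi}+O(1).$$

Measure a tangent vector $z$ by $\|S_w^{-1}z\|$, where $w$ is the current launch speed. By Lemma 4.1(iii), the first $n$ steps of a swing increase this norm by a factor $O(1)$. Updating $w$ costs another such factor. By (4.4), the crossing step costs $O(1+wk)$. This is $O(b)$ at a close crossing and, by Lemma 3.2(ii), $O(1)$ at any other.

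Any $O(b)$ individual steps cost at most $e^{O(b)}$, which covers the entry phase and incomplete swings. Thus every product of consecutive Jacobians in the first two phases has norm at most $e^{O(b)}b^m$.

*Convergence.* Trajectories from $\mathcal K$ converge uniformly to the origin, where $Df$ is Schur stable. Products of Jacobians along them therefore decay exponentially in their length, with uniform constants.

Combining the phases,
$$G:=\sup_{\|x_0\|\le b}\ \sup_t\sum_{j<t}\|Df(x_{t-1})\cdots Df(x_{j+1})\|\le e^{O(b)}\,b^{\,b/(\Delta_--\xi)}.$$
Finally, $e_t=\tilde x_t-x_t$ obeys $e_{t+1}=Df(x_t)e_t+B(d_t+r_t)$, with $|r_t|\le\frac12L_1\|e_t\|^2$. If $\|d\|_\infty\le1/(2L_1G^2)$, induction gives $\|e_t\|\le2G\max_{j<t}|d_j|$. So $\gamma(b)\le2G$. Letting $\xi\to0$ finishes the proof. ∎

### 4.5 Restoring State Constraints

The lower bound does not rely on an unbounded state space.

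**Corollary 4.6.** Define $\ell$ and $\Gamma$ with $T+1$ in place of $T$, and let $b\ge C_1\ell$. Add to Problem 2.1 the constraints $\|x_t\|_\infty\le\bar b$ and their barrier terms, where $\bar b\ge20b^2$. Then every trajectory from $\|x_0\|\le b$ stays strictly feasible and converges to the origin, and both conclusions of Theorem 4.3 hold.

*Proof.* The state cost becomes $h(p)+h(v)$, where $h(y)=y^2/2+\eta\phi(y/\bar b)$. Outside $|y|\le\bar b/2$, modify $h$ so that it is smooth and even on $\mathbb R$, with $1\le h''\le2$.

In the Riccati recursion, $I$ is now replaced by a diagonal matrix with entries in $[1,2]$. The same induction gives
$$1\le P_{12}\le n(n+1),\qquad P_{12}\le P_{22}\le(2n+3)P_{12}.$$
So Lemma 3.1 holds with $T+1$ in place of $T$. Lemmas 3.2(i)–(ii), 3.3, 4.1 and 4.2 and Theorems 3.4(ii) and 4.3 use nothing further about the cost. They hold for the modified problem.

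Along its trajectories from the ball, $W\le2b^2$. For $q\ge\ell$, we have $\partial_vV(q,0)\ge q\ge\psi'(1/2)$, so $\Phi'(q)\ge1/2$. Hence $|v_t|\le2b$ and $|p_t|\le5b^2$. All $T$-step predictions from nearby states stay within $10b^2\le\bar b/2$, where the modified and true costs agree. This also covers the trajectory of $\hat\pi$, which from time one coincides with an expert trajectory from the ball. ∎

## 5 Compounding Caused by the Barrier

Theorem 4.3 concerns selected initial states, and it is uniform as $\eta\to0$. We now give an example in which the barrier creates the sensitivity, on an open set of initial states. We use one standard approximation result.

**Fact 5.1 ([9, Theorem 4.1]).** Let $\sigma\in C^1(\mathbb R)$ be nonpolynomial. Linear combinations of the functions $\sigma(c+a^\top y)$ approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets.

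**Theorem 5.2.** For every $\eta>0$, there are constants $c,C>0$, a nonempty open set $\Omega$, and a family of horizon-one MPC problems indexed by $K\ge2$. Each has positive definite costs, box input constraints only, and a Schur stable plant. Only one plant entry, $\lambda=1-c/K$, depends on $K$. The following hold.

(i) Exact MPC has incremental gain at most $C$ on the whole state space.

(ii) The barrier policy $\pi$ is $(C,C)$-smooth, and $\|\tilde x_t\|\le C\lambda^t\|x_0\|+C\|d\|_\infty$ for all initial states and disturbances.

(iii) From every $x_0\in\Omega$, barrier MPC has gain at least $(3/2)^K/C$ over $K$ steps.

(iv) There is a policy $\hat\pi$ with $\|\hat\pi-\pi\|_{C^2}\le C(2/3)^K$ whose trajectory from every $x_0\in\Omega$ leaves the expert's by at least $1/2$ within $K$ steps.

*Proof.* The idea is to use pairs of inputs whose effects cancel under exact MPC, but which the barrier smooths by different amounts. For $q\in\{1,2\}$, let
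$$\sigma_q(s)=\arg\min_u\{q(u-s)^2+\eta\phi(u)\},\qquad\sigma=\sigma_2-\sigma_1.$$
The function $\sigma$ is smooth, odd and bounded. It is nonzero because $\sigma_q'(0)=q/(q+\eta)$. Hence it is not a polynomial.

Identify $\mathbb R^2$ with $\mathbb C$. Consider the angle-doubling map $y\mapsto y^2/|y|^2$ on the annulus $\frac12\le|y|\le2$. By Fact 5.1, it is approximated arbitrarily well in $C^1$ by maps $g_0(1,\cdot)$, where
$$g_0(z,y)=\sum_{j=1}^M e_j\,\sigma(s_j),\qquad s_j=c_jz+a_j^\top y,\qquad e_j\in\mathbb R^2 .$$
The target is even in $y$, so we may replace $g_0$ by its average over $\pm y$. Since $\sigma$ is odd, this ensures $g_0(0,y)=0$ for all $y$.

Take inputs $u_{j,q}\in[-1,1]$ and state $(z,y,\omega)\in\mathbb R\times\mathbb R^2\times\mathbb R^{2M}$, with dynamics
$$z^+=\lambda z,\qquad y^+=Eu:=\sum_je_j(u_{j,2}-u_{j,1}),\qquad\omega^+_{j,q}=u_{j,q}-2s_j .$$
For a small $\mu>0$, use the cost
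$$(z^+)^2+\mu|y^+|^2+\sum_{j,q}\tfrac q2\big((\omega^+_{j,q})^2+u_{j,q}^2\big).$$
Up to terms independent of $u$, this equals $\mu|Eu|^2+\sum_{j,q}q(u_{j,q}-s_j)^2$. So neither the exact nor the barrier policy depends on $\lambda$ or $\omega$.

Exact MPC sets both $u_{j,1}$ and $u_{j,2}$ to the projection of $s_j$ onto $[-1,1]$, which gives $Eu=0$. A disturbance leaves $z$ unchanged, affects $y$ for one step, and affects $\omega$ for two. This proves (i).

For barrier MPC, write $g_\mu(z,y)=E\pi(z,y)$. Smoothness follows from Lemma A.1. At $z=0$, the minimizer for $\mu=0$ has $Eu=0$, so it remains optimal for $\mu>0$. Therefore $|g_\mu(z,y)|\le C|z|$. Since also $\pi(0)=0$, the dynamics give (ii).

By the implicit function theorem, $g_\mu\to g_0$ in $C^1$ on compact sets as $\mu\to0$. Choose first the approximation, and then $\mu$ and $c\le1/4$, so that the following holds for all $z\in[1-2c,1]$. In polar coordinates on the annulus, $g_\mu(z,\cdot)$ is
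$$(r,\vartheta)\mapsto(1+h_1,\ 2\vartheta+h_2),$$
where $h_1,h_2$ and their partial derivatives in $r,\vartheta$ are bounded by $1/4$. Let
$$\Omega=\{1-c<z<1,\ \tfrac12<|y|<2\}.$$
From $\Omega$, we have $z_t\in[1-2c,1]$ for all $t\le K$.

The image of $g_\mu$ is not contained in a line, so $E$ has a right inverse $E^\dagger$. For $\delta>0$, define
$$\hat\pi=\pi+E^\dagger(e^{i\delta}-1)E\pi .$$
This policy rotates $y^+$ by $\delta$ and satisfies $\|\hat\pi-\pi\|_{C^2}\le C\delta$.

Lift the angles of the two trajectories to $\mathbb R$, and put $D_t=\hat\vartheta_t-\vartheta_t$, with $D_0=0$. The bounds on $h_1,h_2$ give, by induction,
$$|\hat r_t-r_t|\le D_t,\qquad\tfrac32D_t+\delta\le D_{t+1}\le\tfrac52D_t+\delta .$$
Thus $D_K\ge2\delta((3/2)^K-1)$. View $\hat\pi-\pi$ as a disturbance of size at most $C\delta$, and let $\delta\to0$. This proves (iii).

For (iv), take $\delta=(2/3)^K$, so that $D_K\ge1$. At the first time with $D_t\ge1$, we have $D_t<3$. Both radii are at least $3/4$, so the states are at least $\frac32\sin\frac12>\frac12$ apart. ∎

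## 6 Discussion

Smoothness and input-to-state stability of barrier MPC do not prevent compounding error. On the input-constrained double integrator, the worst-case gain is $b^{\Theta(b)}$ for every fixed horizon and barrier weight. Over general problems, the exponential dependence on trajectory length in [1] cannot be removed. A polynomial guarantee therefore needs a further hypothesis, such as a direct bound on the incremental gain.

Our results have three limitations. First, they bound what follows from closeness of policies and Jacobians. They are not information-theoretic lower bounds for a learner that identifies the expert exactly. Second, Section 4 concerns large operating regions, so it does not contradict the experiments of [1] on $\|x\|_\infty\le10$. Third, neither example uses a terminal constraint.

We leave open the exact constant for the four exceptional horizons, and the growth of the gain from a typical initial state of the double integrator.

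## Appendix A. Technical Results on Smoothness and Stability

The first lemma is a standard use of the self-concordance inequality $|\phi'''|\le2(\phi'')^{3/2}$ [10].

**Lemma A.1.** Let $H\succeq\alpha I\succ0$ and $\|F^\top H^{-1}F\|\le Z$. Let $u(x)$ minimize $\frac12u^\top Hu+u^\top Fx+\eta\sum_t\phi(u_t)$. Then
$$\|Du\|\le\sqrt{Z/\alpha},\qquad\|D^2u\|\le2Z/\sqrt{\alpha\eta}.$$

*Proof.* Let $D=\operatorname{Diag}(\eta\phi''(u_t))$, and differentiate the optimality condition along a unit direction $\dot x$. This gives $(H+D)\dot u=-F\dot x$. Hence $\dot u^\top(H+D)\dot u\le Z$, which proves the first bound.

Differentiating again gives $(H+D)\ddot u=-y$, where $y_t=\eta\phi'''(u_t)\dot u_t^2$. Therefore
$$\alpha\|\ddot u\|^2\le y^\top(H+D)^{-1}y\le y^\top D^{-1}y\le\frac4\eta\sum_tD_{tt}^2\dot u_t^4\le\frac{4Z^2}\eta.\qquad∎$$

*Proof of Theorem 3.4(iii).* Since $Df(0)$ is Schur stable, $f$ is a contraction near the origin in a suitable norm. So there is $r\in(0,1]$ such that
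$$\|\tilde x_t\|\le Ce^{-ct}\|x_0\|+C\|d\|_\infty\qquad\text{whenever }\|x_0\|,\|d\|_\infty\le r. \tag{A.1}$$
We may thus assume $\|x_0\|>r$. Put $b_0=\max\{1,\|x_0\|\}\le b$, so that $W(x_0)\le2b_0^2$.

The function $\pi(x)^2+\pi(f(x))^2$ is positive away from the origin. As $\|x\|\to\infty$, Lemma 3.2(i) gives $\max\{|s(x)|,|s(f(x))|\}\to\infty$. By Lemma 3.2(ii), the function is therefore at least some $4c_1>0$ on $\|x\|\ge r$.

While $W\le3b_0^2$, each disturbance changes $W$ by $O(b_0\|d\|_\infty)$ and the next input by $O(\|d\|_\infty)$. Suppose $\|d\|_\infty\le c/b$ with $c$ small. By Lemma 3.3, any two steps starting outside the ball of radius $r$ then decrease $W$ by at least $c_1$, and the intermediate increase is less than $1$.

The trajectory thus enters that ball at a time $t_*=O(b_0^2)$, with $W\le3b_0^2$ until then. Since $\Phi$ grows at least linearly, $\|\tilde x_t\|=O(b_0^2)=O(b\|x_0\|)$ for $t\le t_*$. Apply (A.1) from time $t_*$ onward. Since $t_*/b^2=O(1)$, the two estimates give the claim. ∎
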